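# Randomized Strategies in the Adversarial Example Game at Any Transport Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal randomized defense against adversarial examples is the classifier's part of a mixed Nash equilibrium (MNE) of a zero-sum game. Xie et al. (2023) approach this equilibrium with a flow in which the classifier reweights its models and transports them by gradient descent at speed $\gamma$. Their bound on the primal-dual gap at time $T$ is $O(\log T/T+\gamma T)$, which diverges for every fixed $\gamma>0$. We determine the true dependence on $\gamma$ and then remove it. For smooth losses, regularization $O(1/T)$ and $\gamma T\le1$, the worst-case gap of their flow is $\Theta(\log T/T+\gamma^2T^2)$. For fixed $\gamma$, however small, the flow can cycle forever. If each model is also pulled toward its initialization, the gap of the unregularized game is $O(\log T/T)$ at all times, uniformly in $\gamma$. If instead only the attacker is slowed down, the gap tends to zero at a logarithmic rate for every $\gamma$. We also prove a discrete-time guarantee with finitely many models.

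## 1 Introduction

Adversarial training fits a classifier against an attacker who perturbs the data (Madry et al. 2018). The resulting game may have no pure equilibrium (Pinot et al. 2020), but it has an MNE once both players randomize (Meunier et al. 2021).

Xie et al. (2023) proposed Fully Randomized Adversarial Training (FRAT) to compute an MNE. In its continuous-time limit, the classifier follows a Wasserstein-Fisher-Rao (WFR) flow with reweighting speed $\alpha$ and transport speed $\gamma$. The attacker plays a logit best response (LBR) with regularization $\beta$. Their main result, Theorem 2, reads in the notation introduced below:

$$
\mathcal G_\beta(\bar\mu(T),\bar\nu(T))\le \frac{K+K'+d+d\log(\alpha(U+G)T/d)}{\alpha T}+\frac RT+\frac\gamma2(U+G)^2T. \tag{1}
$$

To obtain accuracy $\tilde O(1/T)$ from (1), one fixes the horizon in advance and takes $\gamma=O(T^{-2})$. Each model then moves a distance $O(1/T)$ during the whole run, so the guarantee covers only models that are barely trained.

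In this paper we lift this restriction. We assume neither convexity of the loss nor uniqueness, sparsity or nondegeneracy of the equilibrium. The contributions are the following.

1. **The exact worst-case gap of the WFR-LBR flow.** For smooth losses we replace $\gamma T$ in (1) by $\gamma^2T^2$ and prove a matching lower bound (Theorems 1 and 4). For the original game, the threshold for a gap of $\tilde O(1/T)$ is therefore $\gamma=T^{-3/2}$, up to logarithms. For fixed $\beta$, a speed of order $1/T$ is admissible with no additional assumption.

2. **Convergence at every transport speed.** With fixed $\gamma$, the WFR-LBR flow need not converge (Theorem 5). We give two flows that converge for every $\gamma$ and have no horizon-dependent parameter (Theorem 2). The first has rate $O(\log T/T)$ under the assumptions of Xie et al. The second leaves the classifier's WFR flow unchanged.

3. **A guarantee for the algorithm.** We bound the expected gap of FRAT, and of an anchored variant, with finitely many models and one sampled attack per data point and round (Theorem 3).

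## 2 Related Works

**WFR dynamics.** The term $\gamma T$ goes back to Chizat (2022), who treats transport as a perturbation of mirror descent. Domingo-Enrich et al. (2020) carried this argument to games with Lipschitz gradients. They reach an $\epsilon$-MNE at one prescribed time if $\gamma/\alpha\lesssim\epsilon^{2/(1-\delta)}$, and they note that larger ratios work better in experiments. In the nonconvex-nonconcave case, García Trillos and García Trillos (2023) likewise require the total transport to be $O(\epsilon)$. Wang and Chizat (2022) allow comparable step sizes and prove local exponential convergence near a unique, sparse, nondegenerate MNE. Their Lyapunov function, like our estimates, combines relative entropy with squared displacements. For minimization problems, global results have been obtained by adding births of particles (De Castro, Gadat, and Marteau 2026) or by using the analytic structure of Gaussian mixtures (Wang et al. 2026).

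**Other dynamics for finding an MNE.** Mirror methods on measures (Hsieh, Liu, and Cevher 2019) correspond to $\gamma=0$. Langevin methods use diffusion in place of reweighting. They converge under timescale separation (Ma and Ying 2022; Lu 2023) or time averaging (Lu and Monmarché 2025), and can oscillate otherwise (Mourrat and Pillaud-Vivien 2026). Our slow attacker uses timescale separation without any diffusion.

**Borrowed tools.** We view each model as running online gradient descent (Zinkevich 2003). Penalizing the distance to the initialization is a known regularizer (Li, Grandvalet, and Davoine 2018). Our cycling example adapts the Shapley polygons of fictitious play (Shapley 1964; Gaunersdorfer and Hofbauer 1995).

## 3 Problem Setting and Algorithm

### 3.1 Problem Setting

Let $(x_i,y_i)_{i\le N}$ be the data. Let $\mathbb B_i\subset\mathbb R^{d_x}$ be the closed norm ball of radius $\varepsilon$ around $x_i$, with uniform distribution $u_i$. The classifier chooses a probability measure $\mu$ on a parameter space $\Theta$. The attacker chooses $\nu=(\nu_1,\dots,\nu_N)$, with $\nu_i$ a probability measure on $\mathbb B_i$. Write $\ell_i(\theta,x)$ for the loss of model $\theta$ on $(x,y_i)$, and $\ell_i(\mu,x)$ for its average under $\mu$. The payoff is

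$$\mathcal L(\mu,\nu)=\frac1N\sum_i\int\ell_i(\mu,x)\,d\nu_i(x).$$

**Entropy regularization.** Put $\overline{\mathrm{KL}}(\nu\|\nu')=\frac1N\sum_i\mathrm{KL}(\nu_i\|\nu'_i)$ and $\mathcal H(\nu)=\overline{\mathrm{KL}}(\nu\|u)$. The robust risk is $\mathcal F_\beta(\mu)=\max_\nu\{\mathcal L(\mu,\nu)-\beta\mathcal H(\nu)\}$, and $\beta=0$ gives the original game. For $\beta>0$, the maximizer $\mathrm{LBR}_\beta(\mu)$ has densities proportional to $e^{\ell_i(\mu,x)/\beta}$, and

$$
\begin{aligned}
\mathcal F_\beta(\mu)&=\frac\beta N\sum_i\log\int e^{\ell_i(\mu,x)/\beta}\,du_i,\\
\mathcal L(\mu,\nu)-\beta\mathcal H(\nu)&=\mathcal F_\beta(\mu)-\beta\,\overline{\mathrm{KL}}(\nu\|\mathrm{LBR}_\beta(\mu)).
\end{aligned}\tag{2}
$$

### 3.2 The Proposed Algorithm

**The continuous-time flows.** Fix $\alpha>0$ and $\gamma\ge0$. Let $V_t(\theta)=\mathcal L(\delta_\theta,\nu(t))$, and let $X_t(z)$ be the position of the model initialized at $z$. In all our flows the classifier plays

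$$
\mu(t)=\frac{(X_t)_\#(e^{-\alpha J_t}\mu^0)}{Z_t},\qquad J_t(z)=\int_0^tV_s(X_s(z))\,ds,\qquad Z_t=\int e^{-\alpha J_t}d\mu^0. \tag{3}
$$

The WFR flow, written along its characteristics, is (3) together with

$$\dot X_t=-\gamma\nabla V_t(X_t). \tag{4}$$

The **WFR-LBR flow** of Xie et al. uses (3) and (4). Its attacker plays $\nu(t)=\nu^0$ for $t<1$ and $\nu(t)=\mathrm{LBR}_\beta(\bar\mu(t))$ for $t\ge1$. Bars denote uniform averages over $[0,t]$.

Our two flows use a clock $W$ with $W(0)=0$ and $\dot W>0$, and set

$$
(\bar\mu(t),\bar\nu(t))=\frac1{W(t)}\int_0^t(\mu(s),\nu(s))\,dW(s),\qquad \nu(t)=\mathrm{LBR}_{1/W(t)}(\bar\mu(t)). \tag{5}
$$

The **slow-attacker flow** is (3), (4), (5) with $W(t)=\sqrt{\log(e+t)}-1$.

The **anchored flow** is (3) and (5) with $W(t)=t$, and with (4) replaced by

$$
\dot X_t=-\gamma\nabla V_t(X_t)-\gamma\,\psi(|X_t-z|)\,\Pi_{X_t}\frac{X_t-z}{|X_t-z|}. \tag{6}
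$$

Here $\Pi_\theta$ is the orthogonal projection onto the tangent space at $\theta$, and the last term is zero when $X_t=z$. The function $\psi$ is specified in (7). For smooth losses it is linear, so (6) is weight decay toward the initialization.

Our upper bounds hold for every measurable family of characteristics solving these equations. When $\nabla_\theta\ell_i$ is Lipschitz and $\psi$ is linear, Picard iteration gives a unique solution, which depends continuously on the data.

**The discrete-time algorithm.** For Euclidean updates we take $\Theta\subset\mathbb R^d$ compact and convex. With $\kappa=0$, Algorithm 1 is FRAT with a projection added.

> **Algorithm 1: FRAT with anchors.**
> Input: models $\theta_1^{(0)},\dots,\theta_M^{(0)}$, weights $w_j^{(0)}=1/M$, an attack $\nu^{(0)}$, and parameters $\eta,\eta',\beta>0$, $\kappa\ge0$.
> For $t=0,\dots,n-1$:
> 1. Set $\mu^{(t)}=\sum_jw_j^{(t)}\delta_{\theta_j^{(t)}}$ and $\bar\mu^{(t)}=\frac1{t+1}\sum_{s\le t}\mu^{(s)}$.
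> 2. Draw $\hat x_i^{(t)}\sim\nu_i^{(t)}$ and set $\hat V_t=\frac1N\sum_i\ell_i(\cdot,\hat x_i^{(t)})$.
> 3. Set $\theta_j^{(t+1)}=\mathrm{Proj}_\Theta\big[\theta_j^{(t)}-\eta\nabla\hat V_t(\theta_j^{(t)})-\eta\kappa(\theta_j^{(t)}-\theta_j^{(0)})\big]$.
> 4. Set $w_j^{(t+1)}\propto w_j^{(t)}\exp(-\eta'\hat V_t(\theta_j^{(t)}))$ and $\nu^{(t+1)}=\mathrm{LBR}_\beta(\bar\mu^{(t)})$.
>
> Return $\bar\mu^{(n-1)}$ and $\hat\nu$, where $\hat\nu_i=\frac1n\sum_t\delta_{\hat x_i^{(t)}}$.

## 4 Analysis

This section states the results, and Appendix A proves them. The first three assumptions are those under which (1) is proved, in the form we use.

**Assumption 1.** Each $\ell_i$ is continuously differentiable, takes values in $[0,U]$, and is $G$-Lipschitz in each argument.

**Assumption 2.** $\Theta$ is a smooth compact $d$-dimensional submanifold of Euclidean space, without boundary. Every ball in $\Theta$ of radius $r\le1$ has volume at least $e^{-K}r^d$.

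**Assumption 3.** $\mu^0$ has a density bounded below by $e^{-K'}$, and $\mathcal H(\nu^0)<\infty$.

Distances on $\Theta$ are Euclidean and gradients are Riemannian. We measure nonconvexity by

$$\omega(r)=\sup\big\{\ell_i(\theta,x)+\langle\nabla_\theta\ell_i(\theta,x),\theta'-\theta\rangle-\ell_i(\theta',x):\ i\le N,\ x\in\mathbb B_i,\ |\theta-\theta'|\le r\big\}.$$

By compactness, $\omega(r)=o(r)$ as $r\to0$. Some results use one more condition, which holds whenever $\nabla_\theta\ell_i$ is Lipschitz.

**Assumption 4.** $\omega(r)\le\lambda r^2/2$ for all $r$.

Choose $r_0>0$ such that $|\Pi_\theta(\theta-z)|^2\ge\frac12|\theta-z|^2$ for all $\theta,z\in\Theta$ within distance $r_0$. In (6) we take any continuous $\psi$ with

$$\psi(0)=0,\qquad r\psi(r)\ge2\omega(r),\qquad\psi(r_0)>2G. \tag{7}$$

Such a $\psi$ exists because $\omega(r)=o(r)$. Under Assumption 4, $\psi(r)=\max\{\lambda,3G/r_0\}\,r$ will do.

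The primal-dual gap and the excess robust risk are

$$\mathcal G_\beta(\mu,\nu)=\mathcal F_\beta(\mu)-\min_\theta\mathcal L(\delta_\theta,\nu)+\beta\mathcal H(\nu),\qquad \mathcal E_\beta(\mu)=\mathcal F_\beta(\mu)-\min\mathcal F_\beta.$$

The entropy term is omitted when $\beta=0$. Weak duality gives $\mathcal E_\beta\le\mathcal G_\beta$. We write $\mathcal G_\beta(T)$ and $\mathcal E_\beta(T)$ for the values at $(\bar\mu(T),\bar\nu(T))$. Finally, let

$$\Lambda_T=\min_{0<r\le1}\Big\{\frac{K+K'+d\log(1/r)}\alpha+GTr\Big\},\qquad R=\mathcal F_\beta(\bar\mu(1))-\mathcal L(\bar\mu(1),\nu^0)+\beta\mathcal H(\nu^0).$$

Then $0\le R\le U+\beta\mathcal H(\nu^0)$. If $\alpha GT\ge d$, then $\Lambda_T/T$ is the first term of (1) with $G$ in place of $U+G$.

### 4.1 Regularization Error Analysis

The next lemma is a version of Theorem 1 of Xie et al. for an arbitrary norm.

**Lemma 1.** Under Assumption 1, for $0<\beta\le1$,
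$$0\le\mathcal F_0-\mathcal F_\beta\le\mathrm{err}(\beta):=\beta\,(d_x\log(1/\beta)+2\varepsilon G).$$
Hence $\mathcal G_0\le\mathcal G_\beta+\mathrm{err}(\beta)$.

### 4.2 Convergence Analysis

Assumptions 1–3 are in force up to and including Theorem 2. Define the classifier's regret and the cost of transporting one model by

$$\mathcal R_t(\mu)=\int_0^t\big[\mathcal L(\mu(s),\nu(s))-\mathcal L(\mu,\nu(s))\big]ds,\qquad C_t(z)=\int_0^t\big[V_s(X_s(z))-V_s(z)\big]ds.$$

Lemma 2 reduces the gap to the regret, and Lemma 3 reduces the regret to $C_t$. They adapt arguments of Xie et al. and of Chizat (2022), respectively.

**Lemma 2.** Let $\mu^*$ minimize $\mathcal F_\beta$, let $\nu^*=\mathrm{LBR}_\beta(\mu^*)$, and let $\mathcal K_t=\beta\int_0^t\overline{\mathrm{KL}}(\nu(s)\|\nu^*)\,ds$. Along the WFR-LBR flow, for $t\ge1$,

$$t\,\mathcal G_\beta(t)\le R+\max_\theta\mathcal R_t(\delta_\theta),\qquad t\,\mathcal E_\beta(t)+\mathcal K_t=R+\mathcal R_t(\mu^*). \tag{8}$$

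**Lemma 3.** Suppose (3) holds, with any motion $X_t$ and any attacker. For every $\mu$ and $T$ there is a probability measure $\sigma$ such that $\mathcal R_t(\mu)\le\Lambda_T+\int C_t\,d\sigma$ for all $t\le T$.

Bounding $C_t$ by Lipschitz continuity gives the term $\gamma T$ in (1). That estimate ignores the fact that the contribution of first order in $\gamma$ is never positive.

**Lemma 4.** Suppose (4) holds with $\gamma>0$ and any attacker. For every $z$, $t$ and $V^*\in C^1(\Theta)$,

$$C_t(z)+\frac{|X_t(z)-z|^2}{2\gamma}\le\int_0^t\omega(|X_s(z)-z|)\,ds, \tag{9}$$

$$C_t(z)\le\frac{\gamma t}2\int_0^t\|\nabla V_s-\nabla V^*\|_\infty^2\,ds. \tag{10}$$

**Theorem 1.** For all $\beta>0$ and $T\ge1$, the WFR-LBR flow satisfies the following.

(a) We have
$$\mathcal G_\beta(T)\le\frac{\Lambda_T+R}T+\frac1T\int_0^T\omega(\gamma Gt)\,dt.$$
The last term is $o(\gamma T)$ as $\gamma T\to0$. Under Assumption 4 it is at most $\lambda G^2\gamma^2T^2/6$.

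(b) If $\gamma\le\beta/(2G^2T)$, then $\mathcal G_\beta(T)\le2(\Lambda_T+R)/T$.

(c) Under Assumption 4, $\mathcal E_\beta(T)\le e^{\gamma\lambda T}(\Lambda_T+R+U)/T$.

For a smooth loss and $\beta=1/T$, part (a) and Lemma 1 give an $\tilde O(1/T)$-MNE of the original game with $\gamma$ of order $T^{-3/2}$. By part (c), the classifier alone reaches this accuracy with $\gamma$ of order $1/T$.

Lemmas 3 and 4 also apply to each player in the WFR descent-ascent of Domingo-Enrich et al., where the gap is the sum of the two average regrets. Take $\alpha T\asymp\epsilon^{-1}\log(1/\epsilon)$ and $\gamma T\asymp\sqrt\epsilon$. Then a ratio $\gamma/\alpha\asymp\epsilon^{3/2}/\log(1/\epsilon)$ suffices for an $\epsilon$-MNE, in place of their $\epsilon^{2/(1-\delta)}$.

Our main convergence result has no condition on $\gamma$.

**Theorem 2.** Let $\alpha>0$ and $\gamma\ge0$ be arbitrary.

(a) The anchored flow satisfies, for all $T\ge1$,
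$$\mathcal G_0(T)\le\frac{\Lambda_T+d_x\log T+2\varepsilon G}{T}.$$

(b) Under Assumption 4, the slow-attacker flow satisfies, as $T\to\infty$,
$$\mathcal G_0(T)=O\Big(\frac{(\log\log T)^2}{\sqrt{\log T}}\Big).$$

The gap $\mathcal G_0$ is weakly continuous. In both cases, therefore, every weak limit point of $(\bar\mu(T),\bar\nu(T))$ is an exact MNE of the original game.

**Theorem 3.** Let $\Theta\subset\mathbb R^d$ be compact and convex, and let Assumptions 1 and 4 hold. Suppose every point of $\Theta$ is within distance $h$ of an initial model. For $\beta\le1$, Algorithm 1 satisfies

$$\mathbb E\,\mathcal G_0(\bar\mu^{(n-1)},\hat\nu)\le\mathrm{err}(\beta)+\frac Un+\frac{U^2\log n}{2\beta n}+\frac{\log M}{\eta'n}+\frac{\eta'U^2}8+\Delta,$$

where

$$\Delta=\begin{cases}Gh+\eta G^2/2+\lambda G^2\eta^2n^2/6,&\kappa=0,\\ \lambda h^2/2+h^2/(2\eta n)+2\eta G^2,&\kappa=\lambda\text{ and }\eta\lambda\le1.\end{cases}$$

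With anchors and $\beta=\eta=\eta'=n^{-1/2}$, the expected gap is $\tilde O(n^{-1/2})+\lambda h^2/2$.

### 4.3 Tightness Analysis

The instances below have $N=1$, $\mathbb B_1=[-1,1]$, a $C^\infty$ loss, and a parameter space consisting of one or two circles. We call them *regular* if they satisfy Assumptions 1–4 with $U,G,\lambda,K,K',R$ bounded independently of $T$, $\beta$ and $\gamma$.

**Theorem 4.** Fix $\alpha,b>0$. There are $c,T_0>0$ with the following property. Whenever $T\ge T_0$, $0\le\gamma\le1/T$ and $0<\beta\le b/T$, there is a regular instance on which the WFR-LBR flow satisfies

$$\min\{\mathcal G_0(T),\mathcal G_\beta(T)\}\ge c\Big(\frac{\log T}T+\gamma^2T^2\Big).$$

Thus both terms of Theorem 1(a) have the right order. For $\gamma>1/T$, dilating $\Theta$ by $\sqrt{\gamma T}$ reduces the speed to $1/T$. This gives a gap of at least $c$ while increasing $K'$ by only $\frac12\log(\gamma T)$.

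**Theorem 5.** There is an absolute constant $c>0$ with the following property. For all $\alpha>0$ and $\gamma\in(0,1]$, there is a regular instance on which the WFR-LBR flow satisfies

$$\min\{\mathcal E_0(T),\mathcal E_\beta(T)\}\ge c\min\{1,\gamma/\alpha\}$$

for every $T\ge1$ and every $0<\beta\le c\min\{1,\gamma/\alpha\}$.

Some change to the WFR-LBR flow is therefore necessary for a result like Theorem 2.

## 5 Conclusion

For smooth losses, transport costs the WFR-LBR flow $\gamma^2T^2$ in the worst case, and at a fixed speed it can prevent convergence. Anchoring the models removes this cost, and slowing the attacker restores convergence without changing the classifier.

These results show when transport is harmless. They do not show that it accelerates convergence. Theorem 3 assumes exact sampling, and making $h$ small requires a number of models exponential in $d$. We do not know whether some choice of the clock $W$ gives a polynomial rate in Theorem 2(b).

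## A Deferred Proofs

### A.1 Proofs of Lemmas 1–4

**Lemma 1.** Let $x_i^*$ maximize $\ell_i(\mu,\cdot)$, and let $\nu_i$ be uniform on $(1-\beta)x_i^*+\beta\mathbb B_i\subset\mathbb B_i$. Then $\mathcal H(\nu)=d_x\log(1/\beta)$ and $\mathcal L(\mu,\nu)\ge\mathcal F_0(\mu)-2\varepsilon\beta G$. This bounds $\mathcal F_0-\mathcal F_\beta$ from above. The other two claims follow from $\mathcal H\ge0$. ∎

**Lemma 2.** For $t\ge1$, differentiating (2) gives

$$\frac d{dt}\big[t\mathcal F_\beta(\bar\mu(t))\big]=\mathcal F_\beta(\bar\mu(t))+\mathcal L(\mu(t)-\bar\mu(t),\nu(t))=\mathcal L(\mu(t),\nu(t))-\beta\mathcal H(\nu(t)).$$

By the definition of $R$,

$$t\mathcal F_\beta(\bar\mu(t))=R+\int_0^t\big[\mathcal L(\mu(s),\nu(s))-\beta\mathcal H(\nu(s))\big]ds.$$

The inequality in (8) follows from the convexity of $\mathcal H$. The equality follows by applying the second line of (2) to $(\mu^*,\nu(s))$. ∎

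**Lemma 3.** By (3), $\frac d{dt}\log Z_t=-\alpha\mathcal L(\mu(t),\nu(t))$. Jensen's inequality then gives, for every probability measure $\sigma$,

$$\int_0^t\mathcal L(\mu(s),\nu(s))\,ds=-\frac{\log Z_t}\alpha\le\frac{\mathrm{KL}(\sigma\|\mu^0)}\alpha+\int J_t\,d\sigma. \tag{11}$$

Let $r$ attain the minimum in $\Lambda_T$. Let $\sigma_\theta$ be $\mu^0$ conditioned on the ball of radius $r$ around $\theta$, and put $\sigma=\int\sigma_\theta\,d\mu(\theta)$. By convexity, $\mathrm{KL}(\sigma\|\mu^0)\le K+K'+d\log(1/r)$. Moreover, $\int V_s\,d\sigma\le\int V_s\,d\mu+Gr$. Substituting $J_t=C_t+\int_0^tV_s\,ds$ into (11) proves the claim. ∎

**Lemma 4.** The function $V_s$ is an average of losses, so

$$\frac d{ds}\frac{|X_s-z|^2}{2\gamma}=\langle\nabla V_s(X_s),z-X_s\rangle\le V_s(z)-V_s(X_s)+\omega(|X_s-z|).$$

Integrating gives (9). For (10), put $e_s=\|\nabla V_s-\nabla V^*\|_\infty$. Since $-\langle p,q\rangle\le|p-q|^2/4$,

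$$V_s(X_s)-V_s(z)=-\gamma\int_0^s\langle\nabla V_s(X_r),\nabla V_r(X_r)\rangle\,dr\le\frac\gamma2\int_0^s(e_s^2+e_r^2)\,dr.$$

Now integrate in $s$ and use $\int_0^t\int_0^s(e_s^2+e_r^2)\,dr\,ds=t\int_0^te_s^2\,ds$. ∎

### A.2 Proof of Theorem 1

If $\gamma=0$, then $C_t=0$ and Lemmas 2 and 3 give all three claims. Let $\gamma>0$.

(a) We have $|X_t(z)-z|\le\gamma Gt$. Combine (9) with Lemmas 2 and 3.

(b) Take $V^*(\theta)=\mathcal L(\delta_\theta,\nu^*)$. By the inequalities of Pinsker and Jensen,
$$\|\nabla V_s-\nabla V^*\|_\infty^2\le2G^2\,\overline{\mathrm{KL}}(\nu(s)\|\nu^*).$$
So (10) gives $C_T\le\gamma TG^2\mathcal K_T/\beta\le\mathcal K_T/2$. By (8), $\mathcal K_T$ is finite, and by (8) and Lemma 3, $\mathcal K_T\le R+\Lambda_T+\mathcal K_T/2$. Hence $C_T\le R+\Lambda_T$ everywhere. A second application of Lemmas 2 and 3 gives the claim.

(c) Let $\sigma$ be given by Lemma 3 for $\mu^*$, and put

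$$E_t=R+U+\mathcal R_t(\mu^*),\qquad D_t=\frac1{2\gamma}\int|X_t(z)-z|^2\,d\sigma(z).$$

We have $E_t\ge0$, by boundedness of the loss for $t\le1$ and by (8) for $t\ge1$. Lemma 3 and (9) give, for $t\le T$,

$$E_t+D_t\le\Lambda_T+R+U+\gamma\lambda\int_0^tD_s\,ds.$$

Since $D_s\le E_s+D_s$, Grönwall's inequality yields $E_T\le e^{\gamma\lambda T}(\Lambda_T+R+U)$. Finally, $T\mathcal E_\beta(T)\le E_T$ by (8). ∎

### A.3 Proof of Theorem 2

Under (5),

$$W(t)\,\mathcal F_{1/W(t)}(\bar\mu(t))=\frac1N\sum_i\log\int\exp\Big(\int_0^t\ell_i(\mu(s),x)\,dW(s)\Big)du_i(x).$$

The right side vanishes at $t=0$ and has derivative $\dot W(t)\mathcal L(\mu(t),\nu(t))$. By Lemma 1, whenever $W(T)\ge1$,

$$\mathcal G_0(T)\le\mathrm{err}\Big(\frac1{W(T)}\Big)+\frac1{W(T)}\max_\theta\int_0^T\big[\mathcal L(\mu(t),\nu(t))-V_t(\theta)\big]dW(t). \tag{12}$$

(a) By (12) and Lemma 3, it suffices to show $C_T\le0$. This is clear for $\gamma=0$. Otherwise put $r=|X_t-z|$. While $r\le r_0$, equation (6) gives

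$$\frac d{dt}\frac{r^2}{2\gamma}\le\langle\nabla V_t(X_t),z-X_t\rangle-\frac{r\psi(r)}2.$$

At $r=r_0$ the right side is negative by (7), so $r\le r_0$ at all times. By the definition of $\omega$ and (7), the right side is also at most $V_t(z)-V_t(X_t)$. Integrating gives $C_T(z)\le0$.

(b) We show that on average the classifier nearly plays a best response. Define its suboptimality by $g(t)=\mathcal L(\mu(t),\nu(t))-\min V_t\ge0$.

First, the potentials vary slowly. Indeed,
$$\partial_tV_t(\theta)=\frac{\dot W(t)}N\sum_i\mathrm{Cov}_{\nu_i(t)}\big(\ell_i(\theta,\cdot),\ell_i(\mu(t),\cdot)\big),$$
so $|\partial_tV_t|\le U^2\dot W$. With (4), this gives $\frac d{dt}V_t(X_t)\le U^2\dot W$.

Second, applying Assumption 4 in both directions gives
$$\langle\nabla V_t(\theta)-\nabla V_t(\theta'),\theta-\theta'\rangle\ge-\lambda|\theta-\theta'|^2.$$
Forward solutions of (4) are therefore unique, and $X_s$ is $e^{\gamma\lambda s}$-Lipschitz. The map $X_s$ is onto, because (4) can be solved backward from any point by Peano's theorem.

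Fix $t\ge1$ and $s\in(0,t)$. Choose $z_s$ such that $X_s(z_s)$ minimizes $V_s$. Let $\sigma$ be $\mu^0$ conditioned on the ball of radius $e^{-\gamma\lambda s}/t$ around $z_s$. For $z$ in this ball, $V_s(X_s(z))\le\min V_s+G/t$. Hence, for $\tau\in[s,t]$,

$$V_\tau(X_\tau(z))\le\min V_\tau+G/t+2U^2(W(t)-W(s)).$$

For $\tau<s$ we use $V_\tau(X_\tau(z))\le\min V_\tau+U$. Then (11) gives

$$\int_0^tg\le\frac{K+K'+d(\gamma\lambda s+\log t)}\alpha+Us+G+2U^2t\,(W(t)-W(s)).$$

For large $t$, the choice $s=t/\log t$ yields $\int_0^tg=O(t\log\log t/\sqrt{\log t})$.

On $[2^{j-1},2^j]$ we have $\dot W=O(2^{-j}j^{-1/2})$. Since $g\ge0$, the integral of $g\,dW$ over this interval is $O(\log j/j)$. Summing over $j\le1+\log_2T$ gives $\int_0^Tg\,dW=O((\log\log T)^2)$. The integrand in (12) is at most $g(t)$, and the claim follows. ∎

### A.4 Proof of Theorem 3

For $t\ge1$, the function $\ell_i(\bar\mu^{(t)},\cdot)-\ell_i(\bar\mu^{(t-1)},\cdot)$ is bounded in absolute value by $U/(t+1)$. Hoeffding's lemma applied to (2) gives

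$$\mathcal F_\beta(\bar\mu^{(t)})\le\mathcal F_\beta(\bar\mu^{(t-1)})+\frac{\mathcal L(\mu^{(t)}-\bar\mu^{(t-1)},\nu^{(t)})}{t+1}+\frac{U^2}{2\beta(t+1)^2}.$$

Multiply by $t+1$, use $\mathcal F_\beta(\bar\mu^{(t-1)})\le\mathcal L(\bar\mu^{(t-1)},\nu^{(t)})$, and sum. Both $\mu^{(t)}$ and $\nu^{(t)}$ are determined before the samples of round $t$ are drawn, so

$$n\,\mathbb E\,\mathcal F_\beta(\bar\mu^{(n-1)})\le U+\frac{U^2\log n}{2\beta}+\mathbb E\sum_t\int\hat V_t\,d\mu^{(t)}.$$

For any losses in $[0,U]$ and every $j$, exponential weights satisfy (Cesa-Bianchi and Lugosi 2006, Theorem 2.2)

$$\sum_t\int\hat V_t\,d\mu^{(t)}\le\sum_t\hat V_t(\theta_j^{(t)})+\frac{\log M}{\eta'}+\frac{\eta'U^2n}8.$$

Fix $\theta$ and choose $j$ with $|\theta_j^{(0)}-\theta|\le h$. Since $\mathcal L(\delta_\theta,\hat\nu)=\frac1n\sum_t\hat V_t(\theta)$, Lemma 1 reduces the theorem to the pathwise bound
$$\sum_t\big[\hat V_t(\theta_j^{(t)})-\hat V_t(\theta)\big]\le n\Delta.$$

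Write step 3 as $\theta_j^{(t+1)}=\mathrm{Proj}_\Theta[\theta_j^{(t)}-\eta g_t]$. Expanding squares gives, for every $\theta'\in\Theta$,

$$\sum_t\langle g_t,\theta_j^{(t)}-\theta'\rangle\le\frac{|\theta_j^{(0)}-\theta'|^2}{2\eta}+\frac\eta2\sum_t|g_t|^2.$$

If $\kappa=0$, take $\theta'=\theta_j^{(0)}$. Assumption 4 and $|\theta_j^{(t)}-\theta'|\le\eta Gt$ bound the regret against $\theta'$ by $\eta G^2n/2+\lambda G^2\eta^2n^3/6$. Replacing $\theta'$ by $\theta$ adds at most $Ghn$.

If $\kappa=\lambda$ and $\eta\lambda\le1$, induction gives $\lambda|\theta_j^{(t)}-\theta_j^{(0)}|\le G$, so $|g_t|\le2G$. Here $g_t$ is the gradient of the convex function $\hat V_t+\frac\lambda2|\cdot-\theta_j^{(0)}|^2$. Take $\theta'=\theta$. The quadratic term is nonnegative at $\theta_j^{(t)}$ and at most $\lambda h^2/2$ at $\theta$, which gives the bound. ∎

### A.5 Games with Three Attacks

Both lower bounds use the following construction. Fix a smooth map $\chi$ from $[-1,1]$ to the probability simplex in $\mathbb R^3$ that equals each vertex $e_k$ on an interval of length $1/2$. Given three smooth functions $f_k$ on $\Theta$, let

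$$\ell_1(\theta,x)=\sum_k\chi_k(x)f_k(\theta).$$

Adding a constant makes the loss nonnegative and changes neither the flow nor the gap, so we omit it. Put

$$m(t)=\int\chi\,d\nu(t),\qquad S_k(t)=\int_0^t\!\!\int f_k\,d\mu(s)\,ds.$$

Then $V_t=\sum_km_k(t)f_k$ and $t\mathcal F_0(\bar\mu(t))=\max_kS_k(t)$. Testing with the uniform distribution on one of the three intervals gives $\mathcal F_\beta\ge\mathcal F_0-\beta\log4$. It follows that

$$\mathcal G_\beta\ge\mathcal G_0-2\beta,\qquad\mathcal E_\beta\ge\mathcal E_0-2\beta. \tag{13}$$

Once the attacker plays the logit response, $\mathcal L(\bar\mu(t),\nu(t))\ge\mathcal F_\beta(\bar\mu(t))$. Therefore

$$\sum_km_k(t)\Big(\max_jS_j(t)-S_k(t)\Big)\le2\beta t. \tag{14}$$

Before that time, a suitable bounded positive density $\nu^0$ makes $m$ as close to a chosen vertex as we wish.

### A.6 Proof of Theorem 4

**Step 1: the logarithmic term.** Take the unit circle, uniform $\mu^0$, and $f_k(\theta)=1-\cos\theta$ for all $k$. For $z\in[-\pi,\pi]$ and $t\le T$, we have $|X_t(z)|\ge e^{-\gamma t}|z|\ge|z|/e$. Thus $J_T(z)\ge c'Tz^2$ for an absolute $c'>0$, and $Z_T=O(T^{-1/2})$. By the equality in (11),

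$$T\mathcal G_0(T)=-\frac{\log Z_T}\alpha\ge\frac{\log T}{2\alpha}-O(1).$$

With (13), this proves the theorem when $\gamma^2T^3\le\log T$. From now on assume $\gamma^2T^3>\log T$.

**Step 2: the instance.** We make the attacker push the models away from a good point, apply negative curvature, and then push them back.

Let $\Theta=A\sqcup B$ consist of two unit circles at distance at least $1$. The parameters are a small $\xi>0$, a large $H$, and $P\in[T/4,T/2]$. Set

$$f_k=a_kH/P\ \text{ on }A,\qquad f_k=c_k+\xi h_k\ \text{ on }B,$$

where $(a_k)=(0,1,\tfrac32)$, $(c_k)=(1,0,-1)$, and

$$h_1=\sin\theta+1-\cos\theta,\qquad h_2=\cos\theta-1,\qquad h_3=-\sin\theta+1-\cos\theta.$$

Let $\mu^0$ be uniform on each circle with $\mu^0(B)=e^{\alpha H}\mu^0(A)$. Choose $\nu^0$ with $m_1\ge1-\xi$.

Below, $o(1)$ refers to the limit $\xi+1/H+H/P\to0$, uniformly over the admissible $\beta$, $\gamma$ and $P$. At the end we fix $\xi$ and $H$ and then choose $T_0$, so the instances are regular.

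**Step 3: the attacker's schedule.** Define

$$Q(t)=\int_0^t\mu(s)(B)\,ds,\qquad\varrho(t)=\frac{Ht}{PQ(t)},\qquad\zeta(t)=\log\frac{\mu(t)(B)}{\mu(t)(A)}.$$

Directly from the definitions,

$$S_k/Q=c_k+a_k\varrho+o(1),\qquad\dot\zeta=-\alpha\,(m_1-m_3+o(1)).$$

Moreover, $2\beta t/Q\le b\varrho/H$. Compare the three lines $1$, $\varrho$ and $\frac32\varrho-1$ in (14). We find that $m$ equals $e_1+o(1)$, $e_2+o(1)$ or $e_3+o(1)$, uniformly for $\varrho$ in compact subsets of $[0,1)$, $(1,2)$ or $(2,5]$, respectively.

Initially $\varrho=o(1)$. While $\varrho\le1/2$, we have $\zeta(t)=\alpha(H-(1+o(1))t)$. Integrating $\dot Q=(1+e^{-\zeta})^{-1}$ gives $Q(t)=(1+o(1))\min\{t,H\}$. Hence $\varrho=(1+o(1))\max\{t,H\}/P$, and this regime lasts beyond $t=P/3$.

Let $\tau$ be the first time after $P/3$ at which $\zeta=0$, or $Q=Q(P/3)+\sqrt H$, or $t=4P$. On $[P/3,\tau]$ we have $\varrho=(1+o(1))t/P$. Let $m^\circ$ equal $e_1$, $e_2$, $e_3$ on $[0,1)$, $[1,2)$, $[2,4]$. Then

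$$\int_0^{\tau/P}|m(Ps)-m^\circ(s)|\,ds=o(1),\qquad\frac{\zeta(Ps)}{\alpha P}=-\min\{s,1,3-s\}+o(1)\quad(s\le\tau/P). \tag{15}$$

Since $\zeta(\tau)\le0$, we get $\tau\le(3+o(1))P$.

Between $P/3$ and $\min\{\tau,5P/2\}$ we have $\dot Q\le e^{\zeta}\le e^{-\alpha P/4}$. Between $5P/2$ and $\tau$ we have $\dot\zeta\ge\alpha/2$, so $\int e^\zeta dt\le2/\alpha$ there. Thus $Q(\tau)-Q(P/3)\le2/\alpha+o(1)<\sqrt H$. The only remaining possibility is $\zeta(\tau)=0$. Then (15) gives $\tau=(3+o(1))P$, and $\dot\zeta(\tau)>0$.

This first zero is transversal, so $\tau$ depends continuously on $P$. It is less than $T$ for $P=T/4$ and greater than $T$ for $P=T/2$. Fix $P$ such that $\tau=T$.

**Step 4: the cost of transport.** For $0\le s\le T/P$, put

$$\varphi_s=\sum_km_k(Ps)h_k,\qquad p_s=\int_0^s\varphi_r'\,dr,\qquad\bar\varphi=\int_0^{T/P}\varphi_s\,ds,\qquad g=\gamma\xi P\le\xi.$$

On $B$, the path $Y_s=X_{Ps}(z)$ solves $dY_s/ds=-g\varphi_s'(Y_s)$. Taylor expansion, with all functions on the right evaluated at $z$, gives

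$$Y_s=z-gp_s+g^2\int_0^s\varphi_r''p_r\,dr+O(g^3).$$

Substituting and exchanging the order of integration,

$$\int_0^{T/P}\varphi_s(Y_s)\,ds=\bar\varphi-\frac g2(\bar\varphi')^2+g^2q+O(g^3),\qquad q=\bar\varphi'\!\int\varphi_s''p_s\,ds-\frac12\int\varphi_s''p_s^2\,ds.$$

The implied constants and the Lipschitz constant of $q$ are absolute.

By (15), $\bar\varphi$ converges to $1-\cos\theta$ in $C^2$. Its minimizer $z_*$ is therefore $o(1)$. For an absolute $c'>0$ and all $z\in B$,

$$\bar\varphi(z)-\tfrac g2\bar\varphi'(z)^2\ge\bar\varphi(z_*)+c'|z-z_*|^2.$$

In the limit, on the three phases, $\varphi_s''(0)$ equals $1,-1,1$ and $p_s(0)$ equals $s,1,3-s$. Hence

$$q(z_*)=-\tfrac12\big(\tfrac13-1+\tfrac13\big)+o(1)=\tfrac16+o(1).$$

For any constant $C$ we have $c'r^2-Cg^2r\ge-O(g^4)$. So $\int\varphi_s(Y_s)\,ds\ge\bar\varphi(z_*)+g^2/8$ for every $z\in B$. Equivalently,

$$\min_BJ_T\ge\int_0^TV_t(z_*)\,dt+\frac{\xi Pg^2}8.$$

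**Step 5: the gap.** On $A$, the function $J_T$ is constant and at most $\frac32HT/P\le6H$. Since $\zeta(T)=0$,
$$\mu^0(A)e^{-6\alpha H}\le\mu^0(B)e^{-\alpha\min_BJ_T},$$
so $\min_BJ_T\le7H$. Also $f_1\ge0$, which gives $\max_kS_k(T)\ge0$. Therefore

$$T\mathcal G_0(T)\ge-\int_0^TV_t(z_*)\,dt\ge\frac{\xi^3\gamma^2T^3}{512}-7H.$$

Because $\gamma^2T^3>\log T$, this bound and (13) prove the theorem for large $T_0$. ∎

### A.7 Proof of Theorem 5

**Step 1: rescaling.** Let $\Theta=\mathbb R/3\mathbb Z$, embedded as a round circle, and read attack indices modulo $3$. We construct a smooth $f$, positive densities $\mu^0$ and $\nu^0$, and absolute constants $a_0,\beta_0>0$ with the following property.

*Consider the flow with $f_k=f(\cdot-k)$, transport speed $1$, reweighting speed $a\le a_0$ and regularization at most $\beta_0$. Suppose the logit response starts at some time in $(0,1]$. Then $\mathcal E_0(t)\ge1/12$ for all $t>0$.*

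To deduce the theorem, let $n=\lceil\sqrt{\alpha/(a_0\gamma)}\,\rceil$. Use the losses $n^{-2}f(n\theta-k)$ and the initial density $\mu^0(n\theta)$. These instances are regular. In the variables $y=n\theta$ and $\gamma t$, their flow is the one above, with $a=\alpha/(\gamma n^2)$, regularization $\beta n^2$ and starting time $\gamma$. The excess risk is multiplied by $n^{-2}\asymp\min\{1,\gamma/\alpha\}$. Together with (13), this gives the theorem.

**Step 2: the loss.** Let $f^\circ$ be the $3$-periodic piecewise linear function with values $0,-8,3$ at $0,1,1.5$. The difference $f^\circ(y)-f^\circ(y+1)$ is $30$-Lipschitz. It equals $-6y-22$ on $[-2.5,-2]$, equals $2$ on $[-1.5,-1]$, and equals $6y+8$ on $[-1,0]$.

Put $\delta=0.01$, $I=[-1.4,\delta]$ and $I'=[-\delta,\delta]$. Mollify $f^\circ$ at a scale much smaller than $\delta$. Add a small multiple of a smooth periodic function whose second derivative is negative on $[1+\delta,2.6]$. Finally, add a narrow bump of small height, supported in $(0,2\delta)$, with a steep positive slope at $\delta$. We obtain a smooth $f$ with $\|f-f^\circ\|_\infty\le0.1$. Writing $D(y)=f(y)-f(y+1)$, it has these properties:

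- **(P1)** $f'<0$ on $[-1.4,-\delta]$; $f'>0$ at $\delta$, $1+\delta$ and $1.495$; and $f''<0$ on $[1+\delta,2.6]$.
- **(P2)** $D\ge1.5$ on $[-1.51,\delta]$; $D\ge7.5$ on $I'$; $D\le2.5$ on $I'-1$; and $D\le-1.5$ on $[-2.51,-2.2]$.
- **(P3)** $\max f-\min f\le12$.

Let $L=\|f''\|_\infty$ and $V=\sum_km_kf(\cdot-k)$. By (P1), we can choose $c_1\in(0,1]$, and then $\eta\in(0,10^{-3}]$ with $4\eta(L+c_1)\le0.3c_1$, so that the following hold.

- **(M1)** If $m_1\le\eta$, then $V'(-1.4)<0<V'(\delta)$. So $I$ is forward invariant.
- **(M2)** If $m_0\ge1-2\eta$, then $V'\le-c_1$ on $[-1.4,-\delta]$, $V'>0$ at $\delta$ and $1+\delta$, and $V''\le-2c_1$ on $[1+\delta,2.6]$. So $I'$ and $I+1$ are forward invariant, and $I$ flows into $I'$ within time $2/c_1$.

Both statements remain true when indices and intervals are shifted by $k$. Set

$$t_0=\frac2{c_1\eta},\qquad C_0=(L+c_1)t_0,\qquad\rho=\frac{e^{-C_0}}{100},\qquad a_0=\frac{c_1}{240}.$$

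Let $B_0$ be the preimage of $[-1.35,-1.3]$ under the time-$t_0$ flow of $-f'$. Take $\mu^0=(1-\rho)\mathrm{Unif}(B_0)+\rho\,\mathrm{Unif}(\Theta)$.

**Step 3: the induction hypothesis.** At stage $k$, let $u=S_k-S_{k-1}$ and $v=S_k-S_{k+1}$. Then

$$\dot u=\int D(y-k)\,d\mu(t),\qquad\dot v=-\int D(y-k-1)\,d\mu(t).$$

We construct increasing times $t_k$ such that, with $E_k=\{z:X_{t_k}(z)\notin I+k\}$:

- **(i)** $u(t_k)\ge-\eta t_k$ and $v(t_k)\ge t_k$.
- **(ii)** $E_k\cap B_0=\emptyset$, and $\log\partial_zX_{t_k}\ge c_1t_k-C_0$ on $E_k$.

Since $X_{t_k}$ is a diffeomorphism of the circle, (ii) implies $\mu^0(E_k)\le\rho e^{C_0-c_1t_k}$. By (P3), $e^{-aJ_t}/Z_t\le e^{12at}$. Hence the models that start in $E_k$ carry mass at most $1/100$ up to time $20t_k$. They change the bounds that (P2) gives for $\dot u$ and $\dot v$ by at most $0.24$.

**Step 4: the first stage.** By (P1), the flow of $-f'$ keeps $B_0$ inside $[-1.505,-1.3]$ up to time $t_0$. By Grönwall's inequality there is $\eta_0>0$ with the following property. As long as $m_0\ge1-\eta_0$ and $t\le t_0$, models from $B_0$ stay in $[-1.51,-1.2]$, and at time $t_0$ they lie in $I$. Choose $\nu^0$ with $m_0\ge1-\eta_0/2$, and set $2\beta_0=\min\{\eta^2,\eta_0/2\}$.

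Up to time $t_0$, the other models carry mass at most $\rho e^{12at_0}\le1/100$. So while $m_0\ge1-\eta_0$, (P2) gives $u,v\ge t$. Then (14), or the choice of $\nu^0$, gives $m_0\ge1-\eta_0/2$. The functions $S_k$ are continuous, and so is $m$ once the logit response has started. These bounds therefore persist on $[0,t_0]$.

Finally, $\log\partial_zX_{t_0}\ge-Lt_0=c_1t_0-C_0$. Thus (i) and (ii) hold for $k=0$.

**Step 5: the induction step.** Let $t_{k+1}$ be the first time after $t_k$ at which $v(t)=\eta t$, capped at $20t_k$. Let $s_k=(1+4\eta)t_k$. Since $|\dot v|\le12$, we have $v\ge0.95t_k$ on $[t_k,s_k]$, so $t_{k+1}>s_k$.

On $[t_k,t_{k+1}]$, (14) gives $m_{k+1}\le\eta$. By (M1), the interval $I+k$ is invariant, so $\dot u\ge1$. From time $(1+3\eta)t_k$ on, we therefore have $u\ge\eta t$, and (14) gives $m_k\ge1-2\eta$. As $\eta t_k\ge2/c_1$, (M2) shows that all models starting outside $E_k$ lie in $I'+k$ throughout $[s_k,t_{k+1}]$. On that interval, (P2) gives

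$$\dot u\ge7,\qquad-3\le\dot v\le-1. \tag{16}$$

Since $v(s_k)\le12s_k$, we get $t_{k+1}\le13s_k$, so the cap is not reached. In the other direction,
$$0.02t_k\ge v(t_{k+1})\ge0.95t_k-3(t_{k+1}-s_k).$$
Hence $t_{k+1}-s_k\ge0.3t_k$, which also gives $t_{k+1}-s_k\ge t_{k+1}/5$. Using $u(s_k)\ge0$, at time $t_{k+1}$ we have

$$S_{k+1}-S_k=-\eta t_{k+1},\qquad S_{k+1}-S_{k+2}=u-v\ge(\tfrac75-\eta)\,t_{k+1}\ge t_{k+1}.$$

This is (i) for $k+1$.

For (ii), note that $I'+k\subset I+k+1$, so $E_{k+1}\subset E_k$. The interval $I+k+1$ is forward invariant during $[s_k,t_{k+1}]$. A model from $E_{k+1}$ therefore spends that whole period in its complement, $k+(1+\delta,2.6)$. There, by (M2),
$$\tfrac d{dt}\log\partial_zX_t=-V_t''(X_t)\ge2c_1.$$
Over $[t_k,t_{k+1}]$, the quantity $\log\partial_zX_t$ thus increases by at least

$$2c_1(t_{k+1}-s_k)-4\eta Lt_k\ge c_1(t_{k+1}-t_k),$$

by the choice of $\eta$. This is (ii) for $k+1$. Also $t_{k+1}\ge1.3t_k$, so $t_k\to\infty$.

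**Step 6: the excess risk.** On $[0,t_0]$ and on each $[t_k,s_k]$ we have $v\ge t/2$. On $[s_k,t_{k+1}]$, (16) gives $u+v\ge t/2$. Hence $\max_jS_j-\min_jS_j\ge t/4$ at all times.

Let $\bar f=\frac13\sum_kf_k$. The uniform distribution on $\{y,y+1,y+2\}$ has robust risk $\bar f(y)$. Therefore
$$\min\mathcal F_0\le\min\bar f\le\frac1{3t}\sum_jS_j(t).$$
It follows that

$$t\,\mathcal E_0(t)\ge\max_jS_j-\frac13\sum_jS_j\ge\frac13\Big(\max_jS_j-\min_jS_j\Big)\ge\frac t{12}.\qquad∎$$
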